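# Exact Asymptotics of Uncertainty Sampling and the Maximum Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to explore with a Gaussian process is to measure where the posterior variance is largest. This rule is known to collect a fraction $1-1/e$ of the maximum information gain $\gamma_T$, and it has long been criticized for spending measurements near the boundary. For the standard kernels, however, the fraction it really collects and the limiting distribution of its measurements have remained open. The quantity $\gamma_T$ itself is known only in order of magnitude.

We answer these questions for noisy observations in every dimension. For every Matérn kernel and for the RBF kernel, we find the leading constant of $\gamma_T$. We prove that uncertainty sampling attains it, and that it also attains the optimal constant for the largest posterior variance. With a Matérn kernel, the measurements become uniformly distributed on any compact domain of positive volume, and the rule is asymptotically Bayes optimal for every $L^p$ loss with $p<\infty$. With the RBF kernel, they converge to the equilibrium measure of the domain. On the cube, the mean squared error then exceeds the optimum by an explicit factor of about $1.094^d$.

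## 1 Introduction

Environmental monitoring, computer experiments and Bayesian optimization all require learning a function from expensive measurements. A Gaussian process model quantifies what is still unknown and thereby suggests where to measure next. *Uncertainty sampling* selects a point of maximal posterior variance (MacKay, 1992). It is also the greedy algorithm for the information gain, whose maximum $\gamma_T$ over $T$ measurements governs regret bounds in Gaussian process optimization (Srinivas et al., 2012).

Submodularity guarantees that the rule collects at least $(1-1/e)\gamma_T$ (Nemhauser et al., 1978). This guarantee ignores both the kernel and the geometry. In particular, it does not address the observation that the rule favors the boundary, which has motivated more expensive criteria (MacKay, 1992; Krause et al., 2008).

In this work we ask three questions. How large is $\gamma_T$ exactly? How much does uncertainty sampling lose against the best design? Where do its measurements go?

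**Structure of the Paper.** Section 2 collects the facts we rely on, and Section 3 reviews earlier results. Section 4 defines the algorithm and its objectives. Section 5 states our results and Section 6 concludes. All proofs are in Appendix A.

## 2 Background

We recall Gaussian process regression in Section 2.1, the two kernels in Section 2.2, and one theorem from pluripotential theory in Section 2.3.

### 2.1 Gaussian Process Regression

Let $f$ be a centered Gaussian process on $\mathbb R^d$ with kernel $k$ and reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$. A *design* $X=(x_1,\dots,x_T)$ is a list of points, possibly repeated, in a compact domain $\mathcal D$. Each point is measured with independent Gaussian noise of variance $\lambda>0$. We write $K_X$ for the kernel matrix and $\pi_X$ for the empirical distribution of $X$.

The posterior variance and the value of kernel ridge regression have the standard variational forms
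$$\sigma_X^2(x)=\max_{g\in\mathcal H\setminus\{0\}}\frac{g(x)^2}{\|g\|^2+\lambda^{-1}\sum_t g(x_t)^2},\tag{2.1}$$
$$y^*(\mathrm{Id}+uK_X)^{-1}y=\min_{g}\ \sum_t|y_t-g(x_t)|^2+\frac{\|g\|^2}{u}\qquad(u>0).\tag{2.2}$$
In (2.2) we allow complex $y$ and $g$, by treating real and imaginary parts separately.

The *information gain* is $I(X)=\frac12\log\det(\mathrm{Id}+K_X/\lambda)$. The *effective dimension* is $d_{\rm eff}(X)=\operatorname{tr}K_X(K_X+\lambda\,\mathrm{Id})^{-1}$. If $\Sigma_X(Y)$ is the posterior covariance matrix at further points $Y$, then
$$I(X\cup Y)-I(X)=\tfrac12\log\det(\mathrm{Id}+\Sigma_X(Y)/\lambda).\tag{2.3}$$

### 2.2 Kernel Functions

A stationary kernel has *spectral density* $S$ if $k(x,y)=\int S(\xi)e^{2\pi i\xi\cdot(x-y)}d\xi$. If $S>0$, then $\|g\|^2=\int|\hat g|^2/S$.

The *Matérn kernel* with smoothness $\nu>0$, length scale $\ell$ and variance $\sigma_f^2$ has $S(\xi)=A\langle\xi\rangle^{-\beta}$, where
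$$\beta=2\nu+d,\quad \langle\xi\rangle=\sqrt{\kappa^2+|\xi|^2},\quad \kappa=\frac{\sqrt{2\nu}}{2\pi\ell},\quad A=\sigma_f^2\,\frac{\Gamma(\nu+d/2)\,\kappa^{2\nu}}{\pi^{d/2}\,\Gamma(\nu)}.$$

The *RBF kernel* is $k(x,y)=\sigma_f^2\,w(x-y)$ with $w(x)=e^{-|x|^2/2\ell^2}$. The functions
$$\sigma_f\,w(x)\,\frac{x^j}{\ell^{|j|}\sqrt{j!}},\qquad j\in\mathbb N_0^d,\tag{2.4}$$
form an orthonormal basis of its space $\mathcal H$ (Steinwart and Christmann, 2008).

### 2.3 Equilibrium Measure

The polynomials of total degree at most $q$ form a space of dimension $D_q=\binom{q+d}{d}$. For $Y\in\mathcal D^{D_q}$, let $\operatorname{VDM}(Y)$ be the determinant of the monomials evaluated at $Y$.

**Theorem 2.1** (Berman, Boucksom and Witt Nyström, 2011; see also Bloom et al., 2012). *Let $\mathcal D\subset\mathbb R^d$ be compact with nonempty interior. If $Y_q\in\mathcal D^{D_q}$ satisfy*
$$|\operatorname{VDM}(Y_q)|\ge e^{-o(qD_q)}\max_{\mathcal D^{D_q}}|\operatorname{VDM}|,$$
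*then $\pi_{Y_q}$ converges weakly to the pluripotential equilibrium measure $\mu_{\mathcal D}$.*

On $[-1,1]^d$, the probability measure $\mu_{\mathcal D}$ has the arcsine density
$$m(x)=\prod_{i=1}^d\frac1{\pi\sqrt{1-x_i^2}}.$$
On the unit ball its density is proportional to $(1-|x|^2)^{-1/2}$ (Bedford and Taylor, 1986).

## 3 Related Work

Our results connect bounds on the information gain, discussed in Section 3.1, with optimal design, discussed in Section 3.2.

### 3.1 Information Gain

Seeger et al. (2008) bounded the expected information gain of random designs using the eigenvalue asymptotics of Widom (1963). Those asymptotics concern a fixed sampling density, whereas the designs in the definition of $\gamma_T$ may change arbitrarily with $T$.

Srinivas et al. (2012) bounded $\gamma_T$ through the greedy algorithm. Vakili et al. (2021) improved the Matérn exponent to $d/(2\nu+d)$, assuming uniformly bounded eigenfunctions. Iwazaki (2025) avoided this assumption for $\nu>1/2$ by passing to a sphere. Most recently, Janz, Akhavan and Tsybakov (2026) removed the restriction on $\nu$, obtaining bounds on $\gamma_T$ by integrating bounds on the effective dimension.

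These works concern orders of growth, which we do not claim as new. Our upper bound uses the same integration. We combine it with the variational description of Fourier leverage scores due to Avron et al. (2017). Our lower bound averages translates of one test function, as in the eigenvalue bounds of Kröger (1992). That test function is the equivalent kernel of Sollich and Williams (2004).

### 3.2 Optimal Design

In a fixed finite-dimensional model, maximizing the determinant is equivalent to minimizing the largest variance (Kiefer and Wolfowitz, 1960). Greedy sampling converges to this optimum (Wynn, 1970).

For polynomial regression of growing degree, Bloom et al. (2010) showed that exactly optimal designs converge to $\mu_{\mathcal D}$. Our Lemma 5.5 is a form of the convergence of Bergman measures of Berman et al. (2011). Studden (1977) found the density proportional to $\sqrt m$ for the integrated variance of polynomial regression on an interval.

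For noise-free interpolation with Sobolev kernels, Wenzel et al. (2021) proved that greedy points are quasi-uniform. This controls their spacing up to constants, but does not give a limiting distribution (see Remark 5.1).

We are not aware of an earlier result giving the leading constant of $\gamma_T$, the limiting approximation ratio, or the limiting design of noisy uncertainty sampling for these kernel families.

## 4 Problem Formulation

We define the algorithm in Section 4.1, its benchmarks in Section 4.2, and the asymptotic regime in Section 4.3.

### 4.1 Decisions

Uncertainty sampling starts from the empty design and selects
$$x_{t+1}\in\operatorname*{argmax}_{x\in\mathcal D}\sigma^2_{x_{1:t}}(x).$$
We reserve $x_{1:T}$ for this design. We write $v_t$ for the maximum above and $\pi_T$ for $\pi_{x_{1:T}}$. All results hold for every way of breaking ties.

### 4.2 Objectives

The *maximum information gain* is $\gamma_T=\max_{|X|=T}I(X)$. We measure the remaining uncertainty by
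$$M_p(X)=\Big(\frac1{|\mathcal D|}\int_{\mathcal D}\sigma_X^p\Big)^{2/p}\quad(0<p<\infty),\qquad M_\infty(X)=\max_{\mathcal D}\sigma_X^2,$$
where $|\mathcal D|$ is the volume. The optimal value is $M_p^\star(T)=\inf_{|X|=T}M_p(X)$.

> **Remark 4.1.** The benchmark $M_p^\star$ also covers strategies that adapt to the observed values. Given the history, $f(x)$ is Gaussian with variance $\sigma_X^2(x)$ for the realized design $X$. For $p<\infty$ and the loss $|\mathcal D|^{-1}\int|f-\hat f|^p$, every estimator therefore has risk at least $\mathbb E|Z|^p\cdot\mathbb E\,M_p(X)^{p/2}$, where $Z$ is standard normal. The posterior mean attains this value.

### 4.3 Assumptions

The kernel, the domain and $\lambda>0$ are fixed while $T\to\infty$. Constants $C$ and all asymptotic notation may depend on them. We write $a_T\sim b_T$ if $a_T/b_T\to1$.

## 5 Theoretical Analysis

Section 5.1 gives two bounds that hold for every $T$ and every design. Section 5.2 shows that they match for Matérn kernels. The RBF kernel needs a different argument, which follows in Section 5.3.

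### 5.1 Tools for the Analysis

Let $k$ have spectral density $S>0$, and let $|\mathcal D|>0$. Define
$$\tau_T=\frac{T}{\lambda|\mathcal D|},\qquad \Psi(\tau)=\int\log(1+\tau S)\,d\xi,\qquad s(\tau)=\Psi'(\tau)=\int\frac{S}{1+\tau S}\,d\xi.$$
The value $s(\tau)$ is the variance left when all of $\mathbb R^d$ is observed with precision $\tau$ per unit volume. No design improves on it, even in harmonic mean.

**Lemma 5.1** (Lower Bound on the Variance). *Every design of size $T$ satisfies*
$$\frac1{|\mathcal D|}\int_{\mathcal D}\sigma_X^{-2}\le \frac1{s(\tau_T)}.$$
*Hence $M_p(X)\ge s(\tau_T)$ for all $p\in(0,\infty]$.*

*Proof.* Appendix A.1.

For the opposite direction, we charge each frequency the norm needed to reproduce its plane wave on $\mathcal D$. Plane waves have modulus one, so the bound does not depend on where the points lie.

**Lemma 5.2** (Upper Bound on the Information Gain). *Let $Q:\mathbb R^d\to[|\mathcal D|,\infty)$ be measurable. Suppose that for each $\xi$ some complex $g_\xi\in\mathcal H$ equals $e^{2\pi i\xi\cdot x}$ on $\mathcal D$ and has $S(\xi)\|g_\xi\|^2\le Q(\xi)$. Then every design of size $T$ satisfies*
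$$2I(X)\le\int Q\log(1+\tau_TS)\,d\xi,\qquad d_{\rm eff}(X)\le\int Q\,\frac{\tau_TS}{1+\tau_TS}\,d\xi.$$

*Proof.* Appendix A.2.

### 5.2 Matérn Kernels

Let $\omega(r)$ be the volume of $\{x:0<\operatorname{dist}(x,\mathcal D)\le r\}$. For every compact $\mathcal D$, we have $\omega(r)\to0$ as $r\to0$. For convex bodies and Lipschitz domains, $\omega(r)=O(r)$.

**Lemma 5.3** (Cost of a Plane Wave). *For a Matérn kernel, Lemma 5.2 applies with $Q(\xi)=|\mathcal D|+C\,\omega(1/\langle\xi\rangle)$.*

*Proof.* Appendix A.3.

High frequencies thus cost asymptotically the volume of the domain, and the two tools meet. Let $V_d$ be the volume of the unit ball, and put
$$\alpha=\frac d{2\nu+d},\qquad G_T=\frac{\pi V_d}{2\sin(\pi\alpha)}\,|\mathcal D|^{1-\alpha}\Big(\frac{AT}\lambda\Big)^{\alpha}.$$

**Theorem 5.1** (Matérn Kernels). *Let $\nu>0$, and let $\mathcal D$ be compact with $|\mathcal D|>0$. There is a sequence $\delta_T\to0$ such that the following hold.*

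a) *Both $\gamma_T$ and $I(x_{1:T})$ equal $(1+O(\delta_T))\,G_T$.*

b) *For every $p\in(0,\infty]$, both $M_p^\star(T)$ and $M_p(x_{1:T})$ equal $(1+O(\sqrt{\delta_T}))\,2\alpha\lambda G_T/T$.*

c) *The Wasserstein-1 distance from $\pi_T$ to the uniform distribution on $\mathcal D$ is $O(\sqrt{\delta_T})$.*

*If $\omega(r)=O(r)$, one can take $\delta_T=T^{-\min(1,2\nu)/(2\nu+d)}\log^2T$.*

*Proof.* Appendix A.4.

For example, the kernel $e^{-|x-y|/\ell}$ on $[0,1]$ has $\gamma_T\sim\sqrt{T/(2\ell\lambda)}$. By Remark 4.1, uncertainty sampling asymptotically matches every adaptive strategy, including those that know $T$ and $p$.

> **Remark 5.1.** Noise is necessary for part c). Take the kernel of this example, $\lambda=0$ and $x_1=0$. By the Markov property, the rule selects $1$ and then always bisects a longest gap. Break ties to the left. The share of points in $[0,\frac12]$ then tends to $\frac12$ along $T=2^j+1$ and to $\frac23$ along $T=3\cdot2^j+1$.

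### 5.3 RBF Kernel

Throughout this section, $k$ is the RBF kernel and $\mathcal D$ has nonempty interior. Functions in $\mathcal H$ are now analytic, so plane waves cannot be cut off outside $\mathcal D$. We work instead with the space $W_q$ of polynomials of degree at most $q$ multiplied by $w$.

For a probability measure $\pi$ on $\mathcal D$, define
$$B_{q,\pi}(x)=\sup\Big\{g(x)^2: g\in W_q,\ \int g^2d\pi\le1\Big\}.$$
If this is finite on $\mathcal D$, it is the sum of squares of an $L^2(\pi)$-orthonormal basis of $W_q$. In that case $\int B_{q,\pi}\,d\pi=D_q$.

The next lemma shows that the model behaves like a regression on $N_T$ features, where
$$N_T=\frac1{d!}\Big(\frac{\log T}{\log\log T}\Big)^d.$$

**Lemma 5.4** (Effective Degree). *There are degrees $q^\pm=q^\pm(T)$ with $D_{q^\pm}\sim N_T$ and the following properties.*

a) *Uniformly over designs $X$ and $Y$ with $|Y|\le T$,*
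$$2I(X\cup Y)-2I(X)\le D_{q^+}\log\Big(1+\frac{|Y|\,M_\infty(X)}{\lambda D_{q^+}}\Big)+o(1).$$

b) *If $|X|=T$ and $M_\infty(X)=O(T^{-1}\log^{d+1}T)$, then $B_{q^-,\pi_X}\le(1+o(1))\,T\sigma_X^2/\lambda$ uniformly on $\mathcal D$.*

*Proof.* Appendix A.5.

**Lemma 5.5** (Reweighted Designs). *Let $q\to\infty$, and let $\pi$ vary so that $\max_{\mathcal D}B_{q,\pi}\le e^{o(q)}$. Then $D_q^{-1}B_{q,\pi}\,d\pi$ converges weakly to $\mu_{\mathcal D}$.*

*Proof.* Appendix A.6.

To deduce the limit of $\pi_T$ itself, we need the weight $B_{q,\pi_T}/D_q$ to approach one. This requires the exact constant of $v_T$, which is the main step of the next theorem.

**Theorem 5.2** (RBF Kernel). *Let $\mathcal D$ be compact with nonempty interior.*

a) *We have $I(x_{1:T})\ge(1-O(1/\log T))\,\gamma_T$ and*
$$\gamma_T\sim\frac{(\log T)^{d+1}}{2\,(d+1)!\,(\log\log T)^d}.$$

b) *We have $M_\infty(x_{1:T})\sim M_\infty^\star(T)\sim\lambda N_T/T$.*

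c) *The distribution $\pi_T$ converges weakly to $\mu_{\mathcal D}$.*

*Proof.* Appendix A.7.

The limit in c) depends on neither the length scale nor the noise level. On the cube its density is unbounded at the boundary, and we can compute the price in mean squared error.

**Theorem 5.3** (Price of the Boundary). *On $\mathcal D=[-1,1]^d$, we have $M_2(x_{1:T})\sim\lambda N_T/T$ and*
$$\lim_{T\to\infty}\frac{M_2(x_{1:T})}{M_2^\star(T)}=\Big(\frac{2\pi}{\mathrm B(\frac12,\frac34)^2}\Big)^d\approx1.094^d,$$
*where $\mathrm B$ is the beta function.*

*Proof.* Appendix A.8.

### 5.4 Summary

Under both kernels, uncertainty sampling is asymptotically optimal for the information gain and for the largest variance. The kernels differ in the limiting design and in the mean squared error. The same analysis also determines the maximum effective dimension.

**Corollary 5.1** (Effective Dimension). *The maximum of $d_{\rm eff}(X)$ over designs of size $T$ is asymptotic to $2\alpha G_T$ in the setting of Theorem 5.1, and to $N_T$ in the setting of Theorem 5.2.*

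*Proof.* Appendix A.9.

## 6 Conclusion

For the two standard kernel families, the factor $1-1/e$ can be replaced by $1-o(1)$. Whether the preference for the boundary does lasting harm depends on the kernel. It has no first-order effect at any finite Matérn smoothness. With the RBF kernel on the cube, it costs a factor exponential in $d$ in mean squared error.

**Contributions.** We determined the leading constants of the maximum information gain, the maximum effective dimension and the minimax posterior variance. We also identified the limiting design of uncertainty sampling.

**Future Work.** Our results keep $d$ fixed. The RBF asymptotics involve iterated logarithms and may set in very late, and Theorem 5.2 c) comes without a rate. It would also be interesting to find the second term of $\gamma_T$ for Matérn kernels on smooth domains.

## A Proofs

Throughout, put $a_t=\log(1+v_t/\lambda)$. This sequence is nonincreasing by (2.1), and (2.3) gives
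$$2I(x_{1:T})=\sum_{t=0}^{T-1}a_t.\tag{A.1}$$

### A.1 Lemma 5.1 (Lower Bound on the Variance)

We insert translates of one function into (2.1).

*Proof.* Write $\tau=\tau_T$ and $s=s(\tau)$. Define the real, even function $\varphi$ by $\hat\varphi=S/(1+\tau S)$, and put $b=\tau\int\varphi^2$. Fourier inversion and Plancherel's identity give $\varphi(0)=s$ and $\|\varphi\|^2+b=s$.

Let $\psi=\varphi^2/\int\varphi^2$. Taking $g=\varphi(\cdot-x)$ in (2.1) yields
$$\frac{s^2}{\sigma_X^2(x)}\le s-b+b\,|\mathcal D|\,(\psi*\pi_X)(x).\tag{A.2}$$
Since $\psi*\pi_X$ is a probability density, the right side has average at most $s$ over $\mathcal D$. The claim for $M_p$ follows because a power mean of positive order is at least the harmonic mean. ∎

### A.2 Lemma 5.2 (Upper Bound on the Information Gain)

We bound the derivative of the log-determinant one frequency at a time.

*Proof.* Let $e_\xi=(e^{2\pi i\xi\cdot x_t})_{t\le T}$. For $u>0$,
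$$\begin{aligned}\operatorname{tr}K_X(\mathrm{Id}+uK_X)^{-1}&\overset{(1)}=\int S\,e_\xi^*(\mathrm{Id}+uK_X)^{-1}e_\xi\,d\xi\\&\overset{(2)}\le\int\min_{z\in\mathbb R}\Big(ST(1-z)^2+\frac{Qz^2}u\Big)d\xi=\int\frac{QST}{Q+uST}\,d\xi\\&\overset{(3)}\le\int\frac{QST}{|\mathcal D|+uST}\,d\xi.\end{aligned}$$

(1) since $K_X=\int S\,e_\xi e_\xi^*\,d\xi$

(2) by (2.2) with $g=zg_\xi$

(3) since $Q\ge|\mathcal D|$

The left side is the derivative of $\log\det(\mathrm{Id}+uK_X)$. Integrating over $0<u\le1/\lambda$ gives the first claim. Multiplying by $u$ at $u=1/\lambda$ gives the second. ∎

### A.3 Lemma 5.3 (Cost of a Plane Wave)

We cut off each wave within about one wavelength of the domain.

*Proof.* Put $r=1/\langle\xi\rangle$. Convolve the indicator of the $r/2$-neighborhood of $\mathcal D$ with a fixed smooth probability density, scaled to be supported in the ball of radius $r/4$. The result $\chi$ takes values in $[0,1]$, equals $1$ near $\mathcal D$, and vanishes beyond distance $r$. Its derivatives of order $j$ are $O(r^{-j})$. Hence
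$$\int\chi^2\le|\mathcal D|+\omega(r),\qquad r^{2j}\int|\nabla^j\chi|^2\le C_j\,\omega(r)\quad(j\ge1).\tag{A.3}$$

Let $g_\xi=\chi e^{2\pi i\xi\cdot x}$. Since $|\hat\chi|^2$ is even,
$$S(\xi)\|g_\xi\|^2=\int|\hat\chi(\zeta)|^2\,\frac{\langle\xi+\zeta\rangle^\beta+\langle\xi-\zeta\rangle^\beta}{2\langle\xi\rangle^\beta}\,d\zeta.$$
With $z=r|\zeta|$, we have $\langle\xi\pm\zeta\rangle^2/\langle\xi\rangle^2=1\pm2r^2\xi\cdot\zeta+z^2$ and $|r^2\xi\cdot\zeta|\le z$.

For $z\le1/4$, the linear terms cancel in Taylor's formula, so the fraction is at most $1+Cz^2$. For $z>1/4$, it is at most $(1+z)^\beta\le Cz^{2j}$ with $j=\lceil\beta/2\rceil$. The fraction is therefore always at most $1+C(z^2+z^{2j})$. Plancherel's identity and (A.3) finish the proof. ∎

### A.4 Theorem 5.1 (Matérn Kernels)

We squeeze the sum (A.1) between the two tools. Monotonicity then determines its last term, and (A.2) determines the design.

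*Proof.* Write $s_t=s(\tau_t)$ and $R=(A\tau_T)^{1/\beta}$.

**Proof Step 1 (spectral integrals).** For a decreasing function $F$ vanishing at infinity,
$$\int F(\langle\xi\rangle)\,d\xi=\int_0^\infty|\{\langle\xi\rangle\le u\}|\,|F'(u)|\,du.$$
The volume inside differs from $V_du^d$ by at most $dV_du^{d-1}\min(u,\kappa)$.

Apply this to $F(u)=\log(1+(R/u)^\beta)$ and to $F(u)=(1+(u/R)^\beta)^{-1}$. Both satisfy $|F'(u)|\le(\beta/u)\min(1,(R/u)^\beta)$. Replacing $\langle\xi\rangle$ by $|\xi|$ thus costs $O(R^{d-1}+\log R)$. We also have
$$\int_0^\infty\log(1+y^{-1/\alpha})\,dy=\frac\pi{\sin\pi\alpha},\qquad\int_0^\infty\frac{dy}{1+y^{1/\alpha}}=\frac{\pi\alpha}{\sin\pi\alpha}.$$
Consequently,
$$|\mathcal D|\Psi(\tau_T)=2G_T+O(R^{d-1}+\log R),\qquad \frac{Ts_T}\lambda=2\alpha G_T+O(R^{d-1}+\log R).\tag{A.4}$$

Define
$$E_T=\int\omega(1/\langle\xi\rangle)\log(1+\tau_TS)\,d\xi,\qquad\delta_T=T^{-\min(1,2\nu)/\beta}\log T+T^{-\alpha}E_T.$$
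Splitting the integral at any fixed radius $L$ gives $E_T\le C_L\log T+\omega(1/L)\Psi(\tau_T)$. Hence $\delta_T\to0$.

If $\omega(r)=O(r)$, then $E_T\le C\int\langle\xi\rangle^{-1}\log(1+R^\beta\langle\xi\rangle^{-\beta})\,d\xi$. This is $O(R^{d-1})$ for $d\ge2$ and $O(\log^2R)$ for $d=1$, which gives the stated rate.

**Proof Step 2 (information gain).** Put $\underline a_t=\log(1+s_t/\lambda)$. Since $s$ decreases, $\sum_{t<T}s_t/\lambda\ge|\mathcal D|\Psi(\tau_T)$. By (A.4),
$$\sum_{t<T}s_t^2=O(T^{2\alpha-1}+\log T)=O(\delta_TT^\alpha).$$
Therefore
$$|\mathcal D|\Psi(\tau_T)-O(\delta_TT^\alpha)\overset{(1)}\le\sum_{t<T}\underline a_t\overset{(2)}\le\sum_{t<T}a_t\overset{(3)}\le2\gamma_T\overset{(4)}\le|\mathcal D|\Psi(\tau_T)+CE_T.$$

(1) since $\log(1+y)\ge y-y^2/2$

(2) since $v_t\ge s_t$ by Lemma 5.1

(3) by (A.1)

(4) by Lemmas 5.2 and 5.3

Together with (A.4), this proves a).

**Proof Step 3 (variance).** By Step 2, the nonnegative differences $a_t-\underline a_t$ with $t<T$ sum to $O(\delta_TT^\alpha)$. Let $j=\lceil T\sqrt{\delta_T}\rceil$. Keeping the last $j$ terms and using monotonicity gives
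$$j\,(a_T-\underline a_{T-j})\le C\delta_TT^\alpha.$$
The function $\tau s(\tau)$ increases, so $\underline a_{T-j}\le\frac T{T-j}\underline a_T$. Moreover, $\underline a_T$ has order $T^{\alpha-1}$. It follows that $a_T\le(1+O(\sqrt{\delta_T}))\,\underline a_T$.

In particular $a_T=O(\delta_T)$, and so
$$\frac{v_T}{s_T}\le e^{a_T}\frac{a_T}{\underline a_T}\le1+O(\sqrt{\delta_T}).$$
Part b) follows from (A.4) and $s_T\le M_p^\star(T)\le M_p(x_{1:T})\le v_T$.

**Proof Step 4 (distribution).** Take $\varphi$, $\psi$ and $b$ from Appendix A.1. For large $T$ and some $c>0$,
$$b=\int\frac{\tau_TS^2}{(1+\tau_TS)^2}\ge\frac{|\{\langle\xi\rangle\le R\}|}{4\tau_T}\ge c\,s_T.$$
By (A.2) and Step 3, every $x\in\mathcal D$ satisfies
$$|\mathcal D|\,(\psi*\pi_T)(x)\ge1-\frac{s_T}b\Big(1-\frac{s_T}{v_T}\Big)\ge1-O(\sqrt{\delta_T}).$$
Thus $\psi*\pi_T$ is within $O(\sqrt{\delta_T})$ of the uniform distribution in total variation.

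It remains to remove $\psi$. Since $\hat\varphi=A/(R^\beta+\langle\xi\rangle^\beta)$ and $\beta>1$, we have $|\nabla\hat\varphi|\le(\beta/R)\hat\varphi$. Plancherel's identity gives $\int|x|^2\psi\le(\beta/2\pi R)^2$. Convolution with $\psi$ therefore changes the integral of a 1-Lipschitz function by $O(1/R)=O(\delta_T)$.

Every 1-Lipschitz function on $\mathcal D$ has a 1-Lipschitz extension to $\mathbb R^d$ with oscillation at most $\operatorname{diam}\mathcal D$. Applying both estimates to this extension proves c). ∎

### A.5 Lemma 5.4 (Effective Degree)

We first compare the norm of $\mathcal H$ with the maximum norm, on $W_q$ and on its orthogonal complement.

*Proof.* **Proof Step 1 (choice of degrees).** There is $C\ge1$ such that $\eta_q=C^{q+1}q!$ and $\varepsilon_q=C^{q+1}/q!$ satisfy
$$\|g\|^2\le\eta_q\max_{\mathcal D}g^2\quad(g\in W_q),\qquad\max_{\mathcal D}g^2\le\varepsilon_q\|g\|^2\quad(g\perp W_q).\tag{A.5}$$

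For the first bound, expand $g/w$ in the product Chebyshev polynomials of a cube contained in $\mathcal D$. Each of the $D_q$ coefficients is at most $2^d\max_{\mathcal D}|g/w|$ in absolute value. The monomial coefficients of these polynomials grow at most exponentially in $q$. Now use the basis (2.4) and $j!\le q!$.

For the second bound, put $z=|x|^2/\ell^2$. The squares of the functions (2.4) with $|j|>q$ sum to
$$\sigma_f^2e^{-z}\sum_{i>q}\frac{z^i}{i!}\le\sigma_f^2\frac{z^{q+1}}{(q+1)!}\le\varepsilon_q,$$
and Cauchy–Schwarz applies.

Let $q^-$ be the largest and $q^+$ the smallest degree with
$$\eta_{q^-}\le\frac T{\log^{d+2}T},\qquad\varepsilon_{q^+}\le\frac1{T\log T}.\tag{A.6}$$
Both $\log\eta_q$ and $-\log\varepsilon_q$ are asymptotic to $q\log q$. Hence $q^\pm\sim\log T/\log\log T$ and $D_{q^\pm}\sim N_T$.

**Proof Step 2 (part a).** Splitting (2.4) at degree $q^+$ writes $K_Y$ as a sum of two positive semidefinite matrices. One has rank at most $D_{q^+}$, and the other has trace at most $T\varepsilon_{q^+}=o(1)$.

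Since $\Sigma_X(Y)\preceq K_Y$, Weyl's inequalities show that the eigenvalues of $\Sigma_X(Y)$ after the largest $D_{q^+}$ sum to $o(1)$. The largest $D_{q^+}$ sum to at most $|Y|M_\infty(X)$. In (2.3), apply Jensen's inequality to these and $\log(1+y)\le y$ to the rest.

**Proof Step 3 (part b).** For $g\in W_{q^-}$, put $J=(T/\lambda)\int g^2d\pi_X$. By (A.5) and (2.1),
$$\|g\|^2\le\eta_{q^-}M_\infty(X)\,(\|g\|^2+J).$$
The prefactor is $o(1)$ by (A.6), so $\|g\|^2\le o(1)J$. A second use of (2.1) gives $g(x)^2\le(1+o(1))\sigma_X^2(x)J$. ∎

### A.6 Lemma 5.5 (Reweighted Designs)

We represent the reweighted measure as an average over configurations to which Theorem 2.1 applies.

*Proof.* Write $D=D_q$ and $B=B_{q,\pi}$. Let $u_1,\dots,u_D$ be an $L^2(\pi)$-orthonormal basis of $W_q$, and put $U(Y)=\det[u_i(y_j)]$. Expanding the determinants shows that $U^2\,d\pi^{\otimes D}/D!$ is a probability measure whose marginals all equal $D^{-1}B\,d\pi$. It gives mass at most $1/D!$ to $\{U^2\le1\}$.

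Hadamard's inequality gives $\max U^2\le(\max B)^D$. Also, $U(Y)$ is a constant multiple of $\operatorname{VDM}(Y)\prod_jw(y_j)$. Every $Y$ with $U(Y)^2>1$ therefore satisfies
$$\frac{|\operatorname{VDM}(Y)|}{\max|\operatorname{VDM}|}\ge\Big(\frac{\min_{\mathcal D}w^2}{\max_{\mathcal D}B}\Big)^{D/2}=e^{-o(qD)}.$$

For continuous $g$, Theorem 2.1 now gives $\int g\,d\pi_Y\to\int g\,d\mu_{\mathcal D}$ uniformly over these $Y$. Indeed, a violating subsequence, completed with maximizers of $|\operatorname{VDM}|$ at the missing degrees, would contradict that theorem. Taking the expectation over $Y$ proves the lemma. ∎

### A.7 Theorem 5.2 (RBF Kernel)

The main task is to show that $h_t=ta_t/N_t$ tends to one. We show that one round with $h_n$ close to one limits the total excess of the later rounds, and that such a round occurs in every long window.

*Proof.* **Proof Step 1 (lower bound).** Consider designs of size $T$ with $M_\infty(X)\le\lambda N_T/T$. Integrating Lemma 5.4 b) against $\pi_X$ gives $D_{q^-}\le(1+o(1))TM_\infty(X)/\lambda$. Hence
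$$M_\infty^\star(T)\ge(1-o(1))\,\lambda N_T/T.$$
By (A.1) and Lemma 5.4 a) with empty $X$, we have $Ta_T\le2I(x_{1:T})=O(\log^{d+1}T)$. Thus $a_T\sim v_T/\lambda$ and $\liminf h_T\ge1$.

**Proof Step 2 (boundedness).** Fix $c>1$, and let $T/c\le n<T$. On this range, $N_n\sim N_T$ uniformly. Lemma 5.4 a) with $X=x_{1:n}$ and $Y=x_{n+1:T}$ gives
$$\sum_{t=n}^{T-1}\frac{h_t}t\le(1+o(1))\log\Big(1+\Big(\frac Tn-1\Big)h_n\Big)+o(1).\tag{A.7}$$
Because $a_t$ is nonincreasing, each summand satisfies
$$\frac{h_t}t\ge(1-o(1))\frac{h_T}T.\tag{A.8}$$
Taking $n=\lfloor T/2\rfloor$ yields $h_T\le3\log(1+2h_{\lfloor T/2\rfloor})+1$ for large $T$. By induction, there is a constant $H>1$ with $h_T\le H$ for all large $T$.

**Proof Step 3 (exact constant).** Subtract $\sum_{t=n}^{T-1}1/t=\log(T/n)+o(1)$ from (A.7). Since $1-o(1)\le h_n\le H$, we obtain
$$\sum_{t=n}^{T-1}\frac{h_t-1}t\le\log\Big(\frac nT+\Big(1-\frac nT\Big)h_n\Big)+o(1)\le\log h_n+o(1).\tag{A.9}$$

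Fix $L\ge1$. Applied to the window from $\lfloor e^{-2L}T\rfloor$ to $\lfloor e^{-L}T\rfloor$, the bound (A.9) shows that some $n$ in this window has
$$h_n\le1+\frac{\log H}L+o(1).$$
Now apply (A.9) from this $n$ to $T$. The negative terms contribute $o(1)$ in total, because $\liminf h_t\ge1$ and $T/n$ is bounded. For each fixed $\theta\in(0,\frac12)$, this gives
$$\sum_{(1-\theta)T\le t<T}\frac{h_t-1}t\le\frac{\log H}L+o(1).$$
By (A.8),
$$\theta\limsup_T h_T\le-\log(1-\theta)+\frac{\log H}L.$$
Letting $L\to\infty$ and then $\theta\to0$ shows that $h_T\to1$. With Step 1, this proves b).

**Proof Step 4 (information gain).** By (A.1) and $a_t\sim N_t/t$,
$$2I(x_{1:T})\sim\frac1{d!}\int_2^{\log T}\Big(\frac u{\log u}\Big)^ddu\sim\frac{N_T\log T}{d+1}.$$
For any design $Y$ of size $T$, Lemma 5.4 a) and part b) give
$$I(Y)\le I(x_{1:T}\cup Y)\le I(x_{1:T})+O(N_T).$$
This proves a).

**Proof Step 5 (distribution).** Let $\rho_T=B_{q^-,\pi_T}/D_{q^-}$. By Lemma 5.4 b) and part b), we have $\rho_T\le1+o(1)$ on $\mathcal D$. Since $\int\rho_T\,d\pi_T=1$,
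$$\int|\rho_T-1|\,d\pi_T=2\int(\rho_T-1)_+\,d\pi_T\to0.$$
Lemma 5.5 gives $\rho_T\,d\pi_T\to\mu_{\mathcal D}$, and c) follows. ∎

### A.8 Theorem 5.3 (Price of the Boundary)

We prove an analogue of Lemma 5.1 with the arcsine density in place of the uniform one. We then construct a design that matches it.

*Proof.* **Proof Step 1 (Chebyshev kernel).** Let $q=q^-$ and $D=D_q$. Put $p_0=1$ and $p_i(\cos\theta)=\sqrt2\cos i\theta$ for $i\ge1$. For $j\in\mathbb N_0^d$, let $p_j$ denote the corresponding product. These products are orthonormal in $L^2(m)$.

The kernel $P(x,y)=\sum_{|j|\le q}p_j(x)p_j(y)$ has three properties.

1. We have $|P|\le2^dD$ and $\int P(x,y)^2m(x)\,dx=P(y,y)$.
2. Uniformly on compact subsets of the open cube, $P(y,y)=D+O(q^{d-1})$. Indeed, $p_i(\cos\theta)^2=1+\cos2i\theta$, and the partial sums of these cosines are bounded there. Replace the factors $p_i^2$ by $1$ one coordinate at a time.
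3. Uniformly in $y\in\mathcal D$, we have $\int|x-y|^2P(x,y)^2m(x)\,dx=O(q^{d-1})=o(D)$.

The third property follows from orthonormality and the Christoffel–Darboux formula in coordinate $i$,
$$(x_i-y_i)P(x,y)=\sum_{|j|=q}c_{j_i}\big(p_{j+e_i}(x)p_j(y)-p_j(x)p_{j+e_i}(y)\big),\qquad|c_{j_i}|\le1.$$

**Proof Step 2 (lower bounds).** Let $g\ge0$ be continuous, nonzero and compactly supported in the open cube. For $x$ in its support, define
$$u_x(y)=\frac{w(y)P(x,y)}{w(x)P(x,x)}.$$
Then $u_x\in W_q$, $u_x(x)=1$, and $u_x$ is uniformly bounded on $\mathcal D$. By (A.5) and (A.6), $\|u_x\|^2=o(T/N_T)$.

The function $g(x)w(y)^2/w(x)^2$ is uniformly continuous and equals $g(y)$ on the diagonal. Step 1 therefore gives
$$D\int g(x)\,u_x(y)^2\,m(x)\,dx=g(y)+o(1)$$
uniformly in $y\in\mathcal D$.

By (2.1), every design of size $T$ satisfies $\sigma_X^{-2}(x)\le\|u_x\|^2+(T/\lambda)\int u_x^2\,d\pi_X$. Integrating against $gm$ yields
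$$\int\frac{gm}{\sigma_X^2}\le\frac T{\lambda N_T}\Big(\int g\,d\pi_X+o(1)\Big).$$
Cauchy–Schwarz now gives, uniformly over designs,
$$\frac T{\lambda N_T}\int_{\mathcal D}\sigma_X^2\ge\frac{(\int\sqrt{gm})^2}{\int g\,d\pi_X+o(1)}.\tag{A.10}$$

For arbitrary designs, let $T\to\infty$ and then $g\uparrow1$. The lower limit of the left side is at least $(\int\sqrt m)^2$.

For uncertainty sampling, $\int g\,d\pi_T\to\int gm$ by Theorem 5.2 c). Letting $g\uparrow1/m$ gives the lower limit $2^d=|\mathcal D|$. Since $M_2(x_{1:T})\le v_T$, we conclude that $M_2(x_{1:T})\sim\lambda N_T/T$.

**Proof Step 3 (matching design).** Now let $q=q^+$. Let $\rho$ be the density $\sqrt m/\int\sqrt m$, and put $B=B_{q,\rho}$. Since $w\in W_q$, the function $B$ is bounded below by a positive constant. Since $\rho w^2$ is bounded below, expansion in Legendre polynomials gives $\max B=O(q^{2d})$.

Draw $T$ independent points from $\rho$, and form the empirical Gram matrix of an $L^2(\rho)$-orthonormal basis of $W_q$. Its expected squared Frobenius distance from the identity is at most $(\max B)^2/T=o(1)$. Hence there are designs $X$ with $B_{q,\pi_X}\le(1+o(1))B$.

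Take $g\in\mathcal H$ with $\|g\|^2+(T/\lambda)\int g^2d\pi_X\le1$. Split it into its components in $W_q$ and $W_q^\perp$. By (A.5),
$$|g(x)|\le\sqrt{B_{q,\pi_X}(x)}\,\big(\sqrt{\lambda/T}+\sqrt{\varepsilon_q}\big)+\sqrt{\varepsilon_q}.$$
Since $\varepsilon_q=o(1/T)$, formula (2.1) gives $\sigma_X^2\le(1+o(1))\lambda B/T$ on $\mathcal D$.

The function $1/\rho$ extends continuously to the closed cube. Lemma 5.5 thus gives
$$\frac1{D_q}\int B=\int\frac1\rho\cdot\frac{B\rho}{D_q}\ \longrightarrow\ \int\frac m\rho=\Big(\int\sqrt m\Big)^2.$$
With Step 2, we obtain $M_2^\star(T)\sim2^{-d}(\int\sqrt m)^2\,\lambda N_T/T$. Finally, $\int\sqrt m=(\mathrm B(\frac12,\frac34)/\sqrt\pi)^d$. ∎

### A.9 Corollary 5.1 (Effective Dimension)

In both cases, uncertainty sampling attains the upper bound asymptotically.

*Proof.* **Proof Step 1 (Matérn).** Lemmas 5.2 and 5.3, together with $y/(1+y)\le\log(1+y)$, give
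$$d_{\rm eff}(X)\le Ts_T/\lambda+CE_T\sim2\alpha G_T.$$
For $X=x_{1:T}$, the function $u\mapsto\log\det(\mathrm{Id}+e^uK_X/\lambda)$ is convex, and its derivative at $0$ is $d_{\rm eff}(X)$. Theorem 5.1 a) with noise variances $\lambda$ and $e^\theta\lambda$ therefore gives
$$d_{\rm eff}(x_{1:T})\ge\Big(\frac{1-e^{-\alpha\theta}}\theta-o(1)\Big)2G_T.$$
Let $\theta\downarrow0$.

**Proof Step 2 (RBF).** The splitting of the kernel matrix in Appendix A.5 gives $d_{\rm eff}(X)\le D_{q^+}+o(1)$ for every design of size $T$. Conversely, $d_{\rm eff}(X)=(T/\lambda)\int\sigma_X^2\,d\pi_X$. For $X=x_{1:T}$, this is at least $(1-o(1))D_{q^-}$ by Lemma 5.4 b). ∎
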